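# ASYMPTOTIC SUFFICIENCY OF THE DISSIMILARITY PROFILE AND INEFFICIENCY OF ITS MINIMUM POINT IN REGULAR LOCATION MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dissimilarity profile of a real sample is its Monge–Gini–Kantorovich distance from a location model, viewed as a function of the parameter. We ask how much information survives in the local limit of this function. For every error law with finite mean and finite Fisher information, the limiting profile is sufficient, and an asymptotically efficient estimator can be computed from the profile alone. Its minimum point is efficient for none of these laws: the efficiency, measured by the limiting density at the origin, has the exact maximum $8(1+\log 2-\pi/2)=0.9788\ldots$ For piecewise $C^1$ densities of bounded variation that are positive on an interval and vanish elsewhere, the limiting profile determines the whole underlying Brownian bridge if and only if the graph of the density has no repeated arc. For a scale parameter, sufficiency can fail.

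*Key words and phrases:* asymptotic sufficiency, Brownian burglar, efficiency, minimum dissimilarity estimator, occupation measure, Wasserstein distance.

## 1. Introduction

Suppose that we observe

$$\tilde x_k=\mu+\tilde\varepsilon_k\qquad(k=1,\dots,n),\tag{1}$$

where $\mu$ is unknown and the errors are independent, with known distribution function $F$ and density $f$. Write $\mathbf F_n$ for the empirical distribution function, $F_m:=F(\cdot-m)$, and $G$ for Gini's dissimilarity index, that is, the Wasserstein distance of order one. We call $m\mapsto G(\mathbf F_n,F_m)$ the *dissimilarity profile*. Its minimum points are the *minimum dissimilarity estimators* (MDEs) of $\mu$.

Bassetti and Regazzini [3] showed, under regularity conditions, that on the scale $n^{-1/2}$ the profile converges to

$$h\mapsto\int_0^1\Big|\frac{B_s}{f(F^{-1}(s))}-h\Big|\,ds,\tag{2}$$

where $B$ is a Brownian bridge. Their simulations indicate a loss of efficiency: in the normal model they report an asymptotic variance of $1.08$ instead of $1$. We ask where the loss occurs. Is information lost when the sample is replaced by the profile, or only when the profile is replaced by its minimum point?

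One might expect the first answer. The function (2) depends only on the occupation measure of $B/f(F^{-1})$. This measure forgets the times at which values are taken, whereas an efficient estimator must in general weight different quantiles differently. Moreover, the occupation measure of a Brownian motion does not determine its path [15].

The second answer turns out to be correct for every $F$ with finite mean and finite Fisher information. The reason is that the volatility $1/f(F^{-1}(s))$ marks the time $s$, and these marks can be read from the high frequencies of the occupation measure.

Section 2 gives the definitions and discusses earlier work. Section 3 identifies the $\sigma$-field generated by the limiting profile when $f$ is bounded and almost everywhere differentiable. Section 4 decides, for piecewise smooth densities of bounded variation, when this $\sigma$-field contains the whole bridge. Section 5 assumes finite Fisher information and proves the sufficiency of the profile, the sharp bound on the efficiency of MDEs, and the existence of an efficient correction. Section 6 shows that the sufficiency statement does not extend to scale parameters.

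## 2. Main definitions and the limiting profile

Throughout, $F$ has finite mean, $Q$ is its quantile function, and $\lambda$ is Lebesgue measure on $(0,1)$. Thus

$$G(\mathbf F_n,F_m)=\int_0^1|\mathbf F_n^{-1}(s)-Q(s)-m|\,ds .$$

We use three conditions. Each of the last two implies the first.

$(H_1)$ $F$ has a bounded density $f$ which is differentiable almost everywhere.

$(H_2)$ $f$ is absolutely continuous on $\mathbf R$, and $I:=\int_{\{f>0\}}f'^2/f<\infty$.

$(H_3)$ $f$ has bounded variation, is positive on an interval $(a,b)$, possibly unbounded, and vanishes elsewhere. It is continuously differentiable on $(a,b)$ outside a finite set.

Put $\gamma:=f\circ Q$. Under $(H_1)$, $f$ is positive and differentiable at $Q(s)$ for almost every $s$. At these points

$$Q'=1/\gamma,\qquad \gamma'=(f'/f)\circ Q .$$

Under $(H_2)$ we have $\gamma(s)=\int_0^s(f'/f)\circ Q\,d\lambda$. Hence $\int\gamma'^2=I$, and $\gamma$ belongs to the Cameron–Martin space $H_0^1$ of the bridge: the absolutely continuous functions on $[0,1]$ that vanish at both ends and have square integrable derivative.

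Let $X_s:=B_s/\gamma(s)$, and let $\nu$ be the image of $\lambda$ under $s\mapsto X_s$. Define

$$\mathbf M_n(h):=\sqrt n\,\{G(\mathbf F_n,F_{\mu+h/\sqrt n})-G(\mathbf F_n,F_\mu)\},\qquad
\mathbf M(h):=\int_0^1(|X_s-h|-|X_s|)\,ds .$$

Subtracting the value at $0$ makes $\mathbf M$ finite without the tail condition of [3]. Since $\mathbf M''=2\nu$ in the sense of distributions, $\mathbf M$ and $\nu$ generate the same $\sigma$-field, and so does (2) when it is finite. We denote its completion by $\mathcal M$.

For a path $g$, put $A(g):=\lambda\{g>0\}$. We shall use Lévy's theorem [11] that $A(B)$ is uniform on $(0,1)$. Finally, $\hat\mu_n$ denotes any measurable MDE.

**Proposition 2.1.** *Under $(H_1)$, $\mathbf M_n$ converges in law to $\mathbf M$ for the topology of locally uniform convergence. Under $(H_2)$, $\mathbf M$ has almost surely a unique minimum point $\hat h$, and $(\mathbf M_n,\sqrt n(\hat\mu_n-\mu))$ converges in law to $(\mathbf M,\hat h)$.*

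*Proof.* Write $\mathbf F_n^{-1}=\mu+Q\circ V_n$, where $V_n$ is a uniform empirical quantile function. By the functional limit theorem for $V_n$ and Skorokhod's representation [14, Chapter 3], we may assume that $\sqrt n(V_n(s)-s)\to B_s$ uniformly, almost surely. Then $X^n:=\sqrt n(Q\circ V_n-Q)\to X$ almost everywhere. Bounded convergence gives

$$\mathbf M_n(h)=\int(|X^n-h|-|X^n|)\,d\lambda\to\mathbf M(h),$$

locally uniformly because these functions are $1$-Lipschitz.

The minimum points of $\mathbf M$ are the medians of $\nu$. If there are two, then $A(B-\xi\gamma)=\frac12$ for some rational $\xi$. Under $(H_2)$ this has probability zero, since $B-\xi\gamma$ and $B$ have equivalent laws. By convexity, the smallest and the largest minimum points of $\mathbf M_n$ both tend to $\hat h$. Proposition 2.1 is proved.

Proposition 2.1 is a variant of [3, Proposition 4.1], which was extended to general univariate models in [5]. For the quadratic cost, the location estimator is the sample mean up to a constant, and its efficiency is discussed in [2]. The increments of the quadratic profile are determined by its minimum point, so they contain nothing further.

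On the probabilistic side, Brownian motion conditioned on its occupation measure is the *Brownian burglar* of Warren and Yor [15]; see also Aldous [1] and, for a recent generalization, [8]. Pemantle, Peres, Pitman and Yor [12] recover the range and the endpoint of a Brownian path in dimension at least three from its radially projected occupation measure.

Our identity (3) below is a weighted Fourier form of the formula of Bouleau and Yor [7] and Perkins [13] for the quadratic variation of local time in the space variable. The Fourier approach to occupation measures goes back to Berman [4]. The step added here is to iterate the identity. We know of no earlier treatment of the sufficiency or reconstruction problems for (2).

## 3. Characterization of the information contained in the profile

**Proposition 3.1.** *Under $(H_1)$, $\mathcal M$ is the completed $\sigma$-field generated by the random variables*

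$$\int_0^1\psi\big(\gamma(s),|\gamma'(s)|,B_s\big)\,ds\qquad(\psi\text{ bounded and Borel}).$$

*Proof.* These variables determine $\nu$, so we need only show that they are $\mathcal M$-measurable. For real $w$ in $L^2(\lambda)$, put

$$\phi_w(t):=\int_0^1w(s)e^{itX_s}\,ds .$$

We establish four claims.

(a) If $c:=\sup\gamma$, then $t^2\,\mathbf E|\phi_w(t)|^2\le32c^2\|w\|_2^2$ for every $t$.

(b) For real $w,v$ in $L^2(\lambda)$ and $\eta$ in $\mathbf R$,

$$\frac1T\int_T^{2T}t(t+\eta)\,\phi_w(t+\eta)\,\overline{\phi_v(t)}\,dt\ \longrightarrow\ 4\,\phi_{wv\gamma^2}(\eta)\quad\text{in }L^1(P)\text{ as }T\to\infty.\tag{3}$$

(c) The image $\Pi$ of $\lambda$ under $s\mapsto(\gamma(s),B_s)$ is $\mathcal M$-measurable.

(d) The variables in the statement are almost surely Borel functions of $\Pi$.

*Proof of claim* (a). Let $r<s$ and $\delta=s-r$. The variance of $X_s-X_r$ is at least each of $\operatorname{Var}(X_s\mid B_r)$ and $\operatorname{Var}(X_r\mid B_s)$. Therefore

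$$\mathbf E(X_s-X_r)^2\ge\frac{\delta}{c^2}\max\Big\{\frac{1-s}{1-r},\frac rs\Big\}\ge\frac{\delta}{c^2}\cdot\frac{1-\delta}{1+\delta}\ge\frac{\delta(1-\delta)}{2c^2}.$$

Using $2|w(r)w(s)|\le w(r)^2+w(s)^2$, we obtain

$$\mathbf E|\phi_w(t)|^2\le2\|w\|_2^2\int_0^1e^{-t^2\delta(1-\delta)/(4c^2)}\,d\delta\le\frac{32c^2}{t^2}\|w\|_2^2 .$$

*Proof of claim* (b). By (a), both sides of (3) are bilinear maps from $L^2\times L^2$ to $L^1(P)$, bounded uniformly in $T$. It is therefore enough to treat a dense set of pairs $(w,v)$.

By Whitney's theorem [16], an almost everywhere differentiable function agrees with a $C^1$ function outside a set of arbitrarily small measure. Applied to $\log\gamma$, this gives sets $E$ of measure arbitrarily close to $1$ on which $\gamma$ agrees with a strictly positive $\tilde\gamma\in C^1[0,1]$. If $w$ and $v$ vanish off $E$, neither side of (3) changes when $\gamma$ is replaced by $\tilde\gamma$. So we may assume that $\gamma$ is strictly positive and $C^1$ on $[0,1]$. Using (a) again, we may also assume that $w$ and $v$ are $C^1$ with compact support in $(0,1)$.

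There is a Brownian motion $W$ in the filtration of $B$ such that

$$dX_s=\gamma(s)^{-1}dW_s+q(s)X_s\,ds,\qquad q(s):=-\frac{\gamma'(s)}{\gamma(s)}-\frac1{1-s}.\tag{4}$$

Put $N^w_s(t):=\int_0^sw\gamma\,e^{itX}\,dW$. Itô's formula for $w\gamma^2e^{itX}$ gives

$$t\phi_w(t)=2iN^w_1(t)+\frac2t\int_0^1(w\gamma^2)'e^{itX}\,ds+2i\int_0^1w\gamma^2qX\,e^{itX}\,ds .$$

The last two terms tend to $0$ in $L^2(P)$ as $t\to\infty$. For the last one, use dominated convergence and the fact that $\mathbf E[X_rX_se^{it(X_s-X_r)}]\to0$ for $r\ne s$, by the Riemann–Lebesgue lemma.

The $L^2$-norm of $N_1^w(t)$ does not depend on $t$. Hence the integrand in (3) may be replaced by $4N_1^w(t+\eta)\overline{N_1^v(t)}$. Integration by parts yields

$$N_1^w(t+\eta)\overline{N_1^v(t)}=\phi_{wv\gamma^2}(\eta)+\int_0^1N_s^w(t+\eta)e^{-itX_s}v\gamma\,dW_s+\int_0^1\overline{N_s^v(t)}\,e^{i(t+\eta)X_s}w\gamma\,dW_s .$$

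The average over $t\in[T,2T]$ of the first stochastic integral has second absolute moment

$$\frac1{T^2}\int_T^{2T}\!\!\int_T^{2T}\!\!\int_0^1v^2\gamma^2\;\mathbf E\Big[N_s^w(t+\eta)\overline{N_s^w(t'+\eta)}\,e^{-i(t-t')X_s}\Big]\,ds\,dt\,dt'.\tag{5}$$

Fix a small $\delta>0$, and let $s$ lie in the support of $v$. Below, $C$ does not depend on $s,t,t',\delta$. Replacing $N^w_s$ by $N^w_{s-\delta}$ in both places changes the expectation by at most $C\sqrt\delta$. Given the past up to time $s-\delta$, the variable $X_s$ is Gaussian with variance at least $\delta/C$. So the expectation in (5) has modulus at most

$$C\sqrt\delta+C\exp\{-\delta(t-t')^2/(2C)\}.$$

Letting $T\to\infty$ and then $\delta\to0$ shows that (5) tends to $0$. The second stochastic integral is treated in the same way, since the factor $e^{i\eta X_s}$ cancels against its conjugate. This proves (3).

*Proof of claim* (c). The function $\phi_1$ is the Fourier transform of $\nu$. Taking $v=1$ and $w=\gamma^{2k}$ in (3), we see by induction that every $\phi_{\gamma^{2k}}$ is $\mathcal M$-measurable. Since $\gamma$ is bounded, so is

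$$\int_0^1e^{i\zeta\gamma(s)^2+i\eta X_s}\,ds=\sum_{k\ge0}\frac{(i\zeta)^k}{k!}\,\phi_{\gamma^{2k}}(\eta).$$

This determines the law of $(\gamma^2,X)$ under $\lambda$, and hence that of $(\gamma,\gamma X)$.

*Proof of claim* (d). We recall two facts about the one-dimensional change of variables; see [9, §§3.1–3.2]. First, $\gamma(\{\gamma'=0\})$ is contained in a Borel null set $O$. Second, up to a null set, $\{\gamma'\ne0\}$ is a disjoint union $N$ of compact sets $N_1,N_2,\dots$ on each of which $\gamma$ is bi-Lipschitz, with $\gamma'$ existing and nonzero at every point.

Let $s_j\colon D_j\to N_j$ be the inverse of $\gamma|_{N_j}$, and put $p_j:=|\gamma'\circ s_j|$. For nonnegative or integrable $g$,

$$\int_Ng\,d\lambda=\sum_j\int_{D_j}\frac{g(s_j(u))}{p_j(u)}\,du .\tag{6}$$

In particular, $N$ and $\{\gamma\notin O\}$ differ by a null set. Thus the integral of $\psi(\gamma,|\gamma'|,B)$ off $N$ equals $\int\mathbf 1_O(u)\psi(u,0,z)\,\Pi(du,dz)$.

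By (6), the restriction of $\Pi$ to $O^c\times\mathbf R$ is $du\,\kappa_u(dz)$, where

$$\kappa_u:=\sum_{j:\,u\in D_j}\frac1{p_j(u)}\,\delta_{B(s_j(u))}.$$

Lebesgue differentiation in $u$, applied to the half-lines $(-\infty,z]$ with $z$ rational, shows that $\kappa_u$ agrees $du\otimes P$-almost everywhere with a Borel function of $(u,\Pi)$.

For fixed $u$, the countably many values $B(s_j(u))$ are almost surely distinct. Each atom of $\kappa_u$ then has exactly the corresponding mass $1/p_j(u)$. By Fubini's theorem, almost surely,

$$\int_N\psi(\gamma,|\gamma'|,B)\,d\lambda=\iint\psi\Big(u,\frac1{\kappa_u(\{z\})},z\Big)\,\kappa_u(dz)\,du .$$

Proposition 3.1 is proved.

Let $\mathcal G$ be the $\lambda$-completed $\sigma$-field on $(0,1)$ generated by $\gamma$ and $|\gamma'|$. By truncation, the proposition implies that

$$\int_0^1w(s)B_s\,ds\ \text{ is }\mathcal M\text{-measurable for every bounded }\mathcal G\text{-measurable }w.\tag{7}$$

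## 4. Reconstruction of the Brownian bridge

Say that $f$ has a *repeated arc* if $f\circ\tau=f$ on some nonempty open subinterval of $(a,b)$, where $\tau(x)=\pm x+c$ is not the identity. A flat piece of the graph and a centre of symmetry both produce repeated arcs.

**Proposition 4.1.** *Under $(H_3)$, the bridge $B$ is $\mathcal M$-measurable if and only if $f$ has no repeated arc.*

*Proof.* Integrating $F'=f$ and $Q'=1/\gamma$ shows that $f$ has a repeated arc in $(a,b)$ exactly when $\gamma$ has one in $(0,1)$. The function $\gamma$ has bounded variation and is $C^1$ outside a finite set $S$, in which we include $0$ and $1$.

Suppose first that there is no repeated arc, and let $K$ be an open subinterval of $(0,1)$. Since $\gamma$ has no flat piece, we may shrink $K$ so that it avoids $S$ and $\gamma'\neq0$ on it. Choose $u_0\in\gamma(K)$ which is not a critical value of $\gamma$, and not a value or one-sided limit of $\gamma$ at a point of $S$. Only a null set of levels is excluded.

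If $\gamma(t_n)\to u_0$, every accumulation point of $(t_n)$ lies outside $S$ and is a point where $\gamma=u_0$ and $\gamma'\ne0$. Hence $\gamma^{-1}(u_0)$ is finite. For the same reason, the preimage of a small open interval $D\ni u_0$ is the disjoint union of the ranges of $C^1$ inverse branches $r_1,\dots,r_m$ defined on $D$, with $r_1(D)\subset K$.

For $j\ne1$, the relatively closed set $\{|r_j'|=|r_1'|\}$ has empty interior. Otherwise $r_j=\pm r_1+c$ on an interval, which gives a repeated arc. Replace $D$ by a subinterval that avoids these finitely many sets. Then, for every interval $D'\subset D$,

$$r_1(D')=\{s:\ \gamma(s)\in D',\ |\gamma'(s)|=1/|r_1'(\gamma(s))|\}\in\mathcal G .$$

By (7) and continuity, $B_s$ is $\mathcal M$-measurable for every $s$ in $r_1(D)$. As $K$ was arbitrary, this holds on a dense set of times, and hence at all times.

Conversely, let $\gamma\circ\tau=\gamma$ on an interval $K$. Shrinking $K$, we may assume that $K$ and $\tau K$ are disjoint compact subintervals of $(0,1)$. Given $B$ outside their interiors, $(B_s)_{s\in K}$ and $(B_{\tau s})_{s\in K}$ are independent Brownian bridges with prescribed endpoints. The same is then true of

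$$B^\pm_s:=(B_s\pm B_{\tau s})/\sqrt2\qquad(s\in K).$$

With positive probability, $B^-$ has a first zero $\alpha$ and a last zero $\beta>\alpha$. Given these times and the rest of its path, $B^-$ is a bridge from $0$ to $0$ on $[\alpha,\beta]$. Changing its sign there preserves its law.

This sign change amounts to the map $\mathcal T$ that exchanges $B_s$ and $B_{\tau s}$ for $s\in(\alpha,\beta)$, and does nothing if there are no zeros. Thus $\mathcal T$ preserves the law of $B$. It also leaves $\nu$ unchanged, because $\tau$ preserves both $\gamma$ and $\lambda$. If $B$ were almost surely a function of $\nu$, we would have $\mathcal TB=B$ almost surely, which is false. Proposition 4.1 is proved.

**Example 4.1.** For exponential errors, $\gamma(s)=1-s$, and $X_s=W_{s/(1-s)}$ for a standard Brownian motion $W$. Hence *the single random probability measure*

$$\int_0^\infty\delta_{W_t}\,\frac{dt}{(1+t)^2}$$

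*on the real line almost surely determines the entire path of $W$.* For uniform errors, $\nu$ is the ordinary occupation measure of the bridge and reconstruction fails. So the two models solved explicitly in [3, Section 5] fall on opposite sides of the criterion.

**Example 4.2.** Let $f$ be positive, real-analytic and of bounded variation on $\mathbf R$. A repeated arc extends to the whole line, and integrability excludes translations. So $B$ can be reconstructed exactly when $f$ has no centre of symmetry, as happens for the Gumbel law.

**Example 4.3.** For normal, logistic or Laplace errors, $\gamma(s)=\gamma(1-s)$ and $\gamma$ is one-to-one on $(0,\frac12]$. By Proposition 3.1, $\mathcal M$ is generated by the unordered pairs $\{B_s,B_{1-s}\}$, that is, by $B_s+B_{1-s}$ and $|B_s-B_{1-s}|$. What the profile forgets is exactly the signs of the excursions of $B_s-B_{1-s}$.

## 5. Location parameters: sufficiency of the profile and inefficiency of MDEs

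In this section $(H_2)$ is in force. Moving the true parameter to $\mu+\theta/\sqrt n$ adds $\theta$ to $X^n$, so in the limit $B$ is replaced by $B+\theta\gamma$. The Cameron–Martin density of this shift is

$$\exp\{\theta\Delta-\theta^2I/2\},\qquad\Delta:=\int_0^1\gamma'\,dB,\tag{8}$$

which is the usual limit of the likelihood ratios in (1). The next proposition shows that $\Delta$ can always be recovered from the profile, even when $B$ cannot.

**Proposition 5.1.** *Under $(H_2)$, $\Delta$ is $\mathcal M$-measurable. Consequently, $\mathbf M$ is a sufficient statistic for $\theta$ in the limiting experiment* (8).

*Proof.* The map $g\mapsto\int g'\,dB$ is an isometry from $H_0^1$ onto the Gaussian space of $B$, and $\mathbf E[B_s\int g'\,dB]=g(s)$. We show that $\Delta$ lies in the closed linear span of the variables in (7). By orthogonality, it suffices to prove that if $g\in H_0^1$ satisfies $\int wg\,d\lambda=0$ for all bounded $\mathcal G$-measurable $w$, then $\int g'\gamma'\,d\lambda=0$.

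We use the notation of (6). Since $\sum_j\int_{D_j}du=\int|\gamma'|\,d\lambda<\infty$, the index set $\{j:u\in D_j\}$ is finite for almost every $u$. Split it into classes according to the value of $p_j(u)$. For a finite nonempty set $C$ of indices, let $E_C$ be the Borel set of levels $u$ at which $C$ is one of these classes, and let $p_C(u)$ be the common value of the $p_j(u)$, $j\in C$. The countably many sets

$$S_C:=\bigcup_{j\in C}s_j(E_C)=\{s\in N:\ \gamma(s)\in E_C,\ |\gamma'(s)|=p_C(\gamma(s))\}$$

belong to $\mathcal G$ and partition $N$ up to a null set.

Take $w=\psi(\gamma)\mathbf 1_{S_C}$ with $\psi$ bounded and Borel. Then (6) gives

$$\sum_{j\in C}g(s_j(u))=0\quad\text{for almost every }u\in E_C.\tag{9}$$

Remove a null set from $E_C$ so that (9) holds everywhere and $g$ is differentiable at each $s_j(u)$. This is possible because $\gamma|_{N_j}$ maps null sets to null sets.

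All but countably many points of the remaining set are non-isolated. At such a point, take difference quotients of (9) along that set. Each $s_j$ is continuous, and its difference quotients tend to $1/\gamma'(s_j(u))$. Hence

$$\sum_{j\in C}\frac{g'(s_j(u))}{\gamma'(s_j(u))}=0 .$$

Since $\gamma'(s_j(u))^2=p_C(u)^2$ for every $j\in C$, another application of (6) gives

$$\int_{S_C}g'\gamma'\,d\lambda=\int_{E_C}p_C(u)\sum_{j\in C}\frac{g'(s_j(u))}{\gamma'(s_j(u))}\,du=0 .$$

Sum over $C$, and recall that $\gamma'=0$ almost everywhere off $N$. Sufficiency follows from (8) by the factorization criterion. Proposition 5.1 is proved.

We now turn to the minimum point. Put $Z:=\Delta/I$, which has law $N(0,1/I)$. The process $B^0:=B-Z\gamma$ is uncorrelated with $Z$, hence independent of it. Since $X=B^0/\gamma+Z$, both

$$R:=\hat h-Z\qquad\text{and}\qquad\mathbf C(t):=\mathbf M(\hat h+t)-\mathbf M(\hat h)\tag{10}$$

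are functions of $B^0$. The decomposition $\hat h=Z+R$ is an instance of Hájek's convolution theorem [10]. It shows that $\hat h$ has the continuous density

$$p(\xi)=\sqrt{I/2\pi}\;\mathbf E\,e^{-I(\xi-R)^2/2}.\tag{11}$$

Also $\mathbf ER^2<\infty$. Indeed, if $\delta>0$ is such that $\lambda\{\gamma\ge\delta\}>\frac12$, then $|\hat h|\le\sup|B|/\delta$.

We measure efficiency by

$$e(F):=2\pi p(0)^2/I,$$

the squared ratio of $p(0)$ to the density of $Z$ at the origin. For an estimator with a centred normal limit, this is the usual ratio of variances.

**Proposition 5.2.** *Under $(H_2)$,*

$$p(0)=\frac1{\sqrt{2\pi}}\int_0^1\frac{f(F^{-1}(s))}{\sqrt{s(1-s)}\,\max(s,1-s)}\,ds,\tag{12}$$

*and*

$$e(F)\le e_*:=8\Big(1+\log2-\frac\pi2\Big)=0.9788\ldots$$

*Equality holds for exactly one law up to location and scale, and this law is symmetric and log-concave. Moreover,*

$$I\,\mathbf E\hat h^2\ge1-\log e(F)\ge 1-\log e_*>1.021 .$$

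*Proof.* Almost surely, $\hat h>\xi$ if and only if $A(B-\xi\gamma)>\frac12$. By (8),

$$P\{\hat h>\xi\}=\mathbf E\big[\mathbf 1_{\{A(B)>1/2\}}e^{-\xi\Delta-\xi^2I/2}\big].$$

Differentiating at $\xi=0$ gives $p(0)=\mathbf E[\Delta\mathbf 1_{\{A(B)>1/2\}}]$.

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Put $A_\epsilon:=\int\Phi(B_s/\epsilon)\,ds$, so that $A_\epsilon\to A(B)$ almost surely as $\epsilon\to0$. Let $\varphi_s$ be the density of $B_s$. For $\chi\in C^1[0,1]$, Gaussian integration by parts gives

$$\mathbf E[\Delta\chi(A_\epsilon)]=\int_0^1\gamma(s)\int_{\mathbf R}\varphi(z)\,\varphi_s(\epsilon z)\,\mathbf E[\chi'(A_\epsilon)\mid B_s=\epsilon z]\,dz\,ds .$$

Given $B_s=\epsilon z$, the bridge is the concatenation of two independent bridges from $0$ to $0$, plus a function bounded by $\epsilon|z|$. So the conditional law of $A_\epsilon$ tends to that of $sU+(1-s)U'$, with $U,U'$ independent and uniform. By dominated convergence,

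$$\mathbf E[\Delta\chi(A(B))]=\int_0^1\frac{\gamma(s)}{\sqrt{2\pi s(1-s)}}\;\mathbf E\chi'\big(sU+(1-s)U'\big)\,ds .$$

The density of $sU+(1-s)U'$ is continuous, is at most $2$, and equals $1/\max(s,1-s)$ at $\frac12$. Let $\chi$ increase from $0$ to $1$ across a shrinking neighbourhood of $\frac12$. This yields (12).

Next define

$$J(s):=2-2\sqrt{(1-s)/s}\quad(s\ge\tfrac12),\qquad J(s):=-J(1-s)\quad(s<\tfrac12).$$

Then $J'$ is the weight multiplying $\gamma$ in (12), so $\sqrt{2\pi}\,p(0)=-\int\gamma'J\,d\lambda$. Furthermore,

$$\int_0^1J^2\,d\lambda=8\int_{1/2}^1\Big(\frac1s-2\sqrt{\frac{1-s}s}\Big)ds=8\Big(\log2-\frac\pi2+1\Big).$$

The Cauchy–Schwarz inequality gives $e(F)\le e_*$, with equality exactly when $\gamma(s)=c\int_s^1J\,d\lambda$ for some $c>0$.

This function is symmetric, concave and positive on $(0,1)$, and it vanishes linearly at both ends. Through $Q'=1/\gamma$, it determines up to translation a symmetric log-concave law with exponential tails, which satisfies $(H_2)$.

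Finally, (11) and Jensen's inequality give $e(F)^{1/2}\ge\exp\{-I\,\mathbf ER^2/2\}$, while $I\,\mathbf E\hat h^2=1+I\,\mathbf ER^2$. Proposition 5.2 is proved.

The functional $A(B-\xi\gamma)$ also governs the limiting power of Galton's rank test, studied by Bickel and Hodges [6]. Formula (12) can be read as the slope of that power function at level $\frac12$. We do not claim that the bound on the variance is sharp.

The lost efficiency can be restored from the shape of the profile near its minimum. Define the statistic

$$\mathbf C_n(t):=\sqrt n\,\{G(\mathbf F_n,F_{\hat\mu_n+t/\sqrt n})-G(\mathbf F_n,F_{\hat\mu_n})\}.$$

**Proposition 5.3.** *Assume $(H_2)$ and let $\epsilon>0$. There are numbers $t_1,\dots,t_k$ and a bounded Lipschitz function $\Psi$, depending only on $F$ and $\epsilon$, such that the estimator*

$$T_n:=\hat\mu_n-n^{-1/2}\,\Psi\big(\mathbf C_n(t_1),\dots,\mathbf C_n(t_k)\big)$$

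*has the following property: $\sqrt n(T_n-\mu)$ converges in law to $Z+R'$, where $R'$ is independent of $Z$ and $\mathbf ER'^2<\epsilon$. Errors of order $o_P(n^{-1/2})$ in the values of $G$ defining $\mathbf C_n$ do not affect this limit.*

*If $k$, the $t_j$ and $\Psi$ are allowed to depend on $n$, they can be chosen so that the limit is $N(0,1/I)$.*

*Proof.* We have $\mathbf M(h)=\mathbf C(h-\hat h)-\mathbf C(-\hat h)$. By Proposition 5.1, there is therefore a Borel function $\Lambda$ with

$$R=\Lambda(\mathbf C,\hat h)=\Lambda(\mathbf C,R+Z)\quad\text{almost surely}.$$

By (10), $Z$ is independent of $(\mathbf C,R)$, and its density is positive. Fubini's theorem shows that, almost surely, $R=\Lambda(\mathbf C,z)$ for almost every $z$. A second application provides a fixed $z_0$ such that $R=\Lambda(\mathbf C,z_0)$ almost surely.

So $R$ is a square integrable function of the values of $\mathbf C$ at rational points. By martingale convergence and the density of bounded Lipschitz functions, we can choose the $t_j$ and $\Psi$ so that

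$$R':=R-\Psi(\mathbf C(t_1),\dots,\mathbf C(t_k))$$

satisfies $\mathbf ER'^2<\epsilon$. Proposition 2.1 and the continuous mapping theorem give the stated limit. Stability under errors follows from the Lipschitz property.

The law of $\sqrt n(T_n-\mu)$ does not depend on $\mu$, and weak convergence is metrizable. The last assertion follows by letting $\epsilon$ tend to $0$ slowly enough with $n$. Proposition 5.3 is proved.

This is an existence result: the proof gives no bound on $k$ in terms of $\epsilon$.

## 6. Scale parameters

When location and scale are both unknown, our question has a simple answer. The limiting criterion of [3], at unit scale, is $\int|X-h_1-h_2Q|\,d\lambda$. It determines the law of $X-h_2Q$ under $\lambda$ for every $h_2$. By the Cramér–Wold argument it determines the law of $(Q,X)$, and hence $B$.

The pure scale model $\tilde x_k=\sigma\tilde\varepsilon_k$ behaves differently. At $\sigma=1$, the limiting profile is

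$$\mathbf M_*(h):=\int_0^1|X_s-hQ(s)|\,ds;$$

see [3, (9)]. Local alternatives shift $B$ by multiples of $\gamma_*:=Q\gamma$. When $\gamma_*\in H^1_0$, sufficiency of $\mathbf M_*$ is thus equivalent to $\Delta_*:=\int\gamma_*'\,dB$ being almost surely a function of $\mathbf M_*$.

**Proposition 6.1.** *Let $k(y):=(y-1)^2(3-y)^2$, and let*

$$f(x):=c\,x^{-3/2}\,k(\sqrt x)\,\mathbf 1_{(1,9)}(x),$$

*where $c$ is the normalizing constant. Then $(H_2)$ and $(H_3)$ hold and $\gamma_*\in H_0^1$, but $\mathbf M_*$ is not sufficient in the limiting scale experiment.*

*Proof.* The regularity assertions hold because $f$ is smooth and positive on $(1,9)$ and vanishes quadratically at both ends.

Put $Y:=B/\gamma_*$, so that $\mathbf M_*(h)=\int|Y_s-h|\,Q(s)\,ds$. In the variable $y=\sqrt{Q(s)}\in(1,3)$,

$$\gamma_*=\frac{ck(y)}y,\qquad Q\,ds=2c\,k(y)\,dy,\qquad du:=\frac{ds}{\gamma_*^2}=\frac{2\,dy}{c\,k(y)}.$$

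Take $u=0$ at $y=2$. Since $k(4-y)=k(y)$, the reflection $y\mapsto4-y$ is the map $u\mapsto-u$, and it preserves the measure $Q\,ds$.

By (4), with $\gamma_*$ in place of $\gamma$, the process $Y$ in the time $u$ is a Brownian motion with a linear drift whose coefficient is continuous. By Girsanov's theorem and the Markov property, its law on $[-3,3]$, given the rest of the path, is equivalent to the law of a Brownian bridge with the same endpoints.

Let $\mathcal T$ be the exchange map from the proof of Proposition 4.1, acting on $Y$ in the time $u$, with $K=[1,2]$ and $\tau u=-u$. The argument given there shows that $\mathcal T$ preserves each of these bridge laws. Hence it sends the law of $Y$ to an equivalent law. It also leaves $\mathbf M_*$ unchanged. Sufficiency would therefore force $\Delta_*\circ\mathcal T=\Delta_*$ almost surely.

Write $\ell:=\log k$. Then $\gamma_*'=d\gamma_*/ds=(y\ell'(y)-1)/2$. Integration by parts shows that $\Delta_*$ is a function of the path outside $\{|u|<3\}$, minus

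$$\int_{\{|u|<3\}}Y\gamma_*\,d\gamma_*'=\frac c2\int_{\{|u|<3\}}Y\Big(k\ell''+\frac{k'}y\Big)dy .$$

The function $k\ell''$ is even about $y=2$, and $k'$ is odd. Indexing $Y$ by $u$, we obtain on the event that an exchange takes place

$$\Delta_*\circ\mathcal T-\Delta_*=\frac c2\int_{\{\alpha<u<\beta\}}(Y_u-Y_{-u})\,k'(y)\Big(\frac1y+\frac1{4-y}\Big)dy .$$

Under the bridge laws, given $\alpha<\beta$, the right side is a nondegenerate Gaussian variable, because $k'\ne0$ on $(2,3)$. By equivalence of laws, it is nonzero with positive probability. This contradicts sufficiency. Proposition 6.1 is proved.
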